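# LOWER AND UPPER BOUNDS ON HAZARD ESTIMATION WITH MANY CENSORED LIFETIMES

Claude

*Autonomous unpublished manuscript*

Consider $d$ lifetimes that are right censored by an independent vector with an unknown joint law. The usual estimators need subjects at risk in every coordinate, and there may be none once $d$ is much larger than $\log n$. We assume that the joint survival probability at the horizon is bounded below, that the marginal densities are bounded, and that each censoring time reaches the horizon with probability at least $q\neq1/2$, given the preceding ones. Put $\theta=\min\{1,q/(1-q)\}$.

For a hazard function of smoothness $s$ in $r$ failing coordinates with bounded joint density, we find the minimax rate of the integrated squared error when $r+\log^2n\le d\le\exp(n^b)$, with $b$ small. It is $n^{-2s/(2s+r)}$ if $q>1/2$, and $(n^\theta\log n)^{-2s/(2s+\theta r)}$ if $q<1/2$. A kernel estimator with a data-driven bandwidth attains it. For $\log^2n\le d\le n$, the minimax error for the joint survival function is $n^{-\theta/2}$ at a point and $(d/n)^{\theta/2}$ uniformly, up to logarithmic factors. The estimators use the constants of the model, and we do not claim that they can be computed efficiently.

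*Keywords:* Multivariate hazard functions; Right censoring; High dimension; Minimax bounds; Bandwidth selection

*AMS Subject Classifications:* Primary: 62N02, 62G07; Secondary: 62C20

## 1. INTRODUCTION

Let $T=(T_1,\dots,T_d)$ be a vector of positive lifetimes with survival function $F(x)=P(T>x)$. Inequalities between vectors are coordinatewise. Let $I\subset\{1,\dots,d\}$ have $r$ elements and complement $J$, and let $f_I(\cdot,x_J)$ be the density of $T_I$ on the event $\{T_J>x_J\}$. The hazard function associated with $I$ is
$$\lambda_I(x)=f_I(x_I,x_J)/F(x).$$
It is the rate at which the components in $I$ fail at $x_I$, among subjects who have survived up to $x$.

Each $T_k$ is censored by its own variable $C_k$, and the vector $C$ is independent of $T$. We observe $n$ independent copies of $X_k=T_k\wedge C_k$ and $\delta_k=1\{T_k\le C_k\}$, $k=1,\dots,d$. Estimators of $F$ were proposed by Dabrowska (1988), Prentice and Cai (1992) and van der Laan (1996), among others. See Bladt (2026) for recent work on joint tails. Fermanian (1997, 1999) studied kernel estimators of $\lambda_I$ and the choice of their bandwidth.

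Following Hall and Marron (1991), Fermanian (2001) studied lower bounds on bandwidth selection for $d=1$, under the integrated squared error (ISE) and its mean (MISE). In his Section 4 he conjectured the corresponding multivariate rates. They involve $r$ but not $d$, and the bound $n^{-1/2}$ for the MISE is expected to stay the same.

The dimension is nevertheless present in the constants. The variance of the kernel estimator is proportional to $1/H(x)$, where $H$ is the survival function of $X$. If the $C_k$ are independent and each reaches the horizon $\tau$ with probability $q$, then $H(\tau,\dots,\tau)\le q^d$. When $d\gg\log n$, the risk set is typically empty, even though each component is only moderately censored. We ask whether the data still determine the hazard functions in this situation, and whether the rates still depend on $r$ alone.

Under the assumptions summarized in the abstract, the answer changes at $q=1/2$. Above this value, the $r$-dimensional rate holds even when $d$ grows like the exponential of a small power of $n$. Below it, the rate remains polynomial but has a smaller exponent (Theorem 3.1). In the latter case the curvature functional used by plug-in bandwidth selectors cannot be estimated at rate $n^{-1/2}$, whatever the smoothness (Theorem 3.2). Theorems 2.1 and 2.2 give the corresponding bounds for $F$.

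The upper bounds allow the censoring times to be dependent, with an unknown law, and to be hidden by the failures. The lower bounds hold even when they are independent, have a known law and are all recorded. These three difficulties therefore cost nothing in the hazard rate of convergence, and at most logarithmic factors for $F$.

The closest earlier work concerns lossy population recovery. There, the bits of a random binary string are erased independently with a known probability $1-q$, and one estimates the probability of the zero string (Dvir et al., 2012; Moitra and Saks, 2013). Polyanskiy, Suresh and Wu (2017) found the rate $n^{-\theta/2}$ up to logarithms, and with it the threshold $1/2$. See also De, O'Donnell and Servedio (2017) and Polyanskiy and Wu (2019). The exponent $\theta$ comes from this literature, and our Lemmas 5.1 and 5.2 refine its complex-analytic arguments.

The main new step is Proposition 5.1, which handles the unknown censoring law. This law is too large an object to be estimated in total variation. Moreover, $C$ is seen in full only for subjects with no observed failure, and they form a biased sample. We construct the weights of the estimator directly, by a repeated game. The construction uses several ideas from elsewhere:

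- Blackwell's (1956) approachability, with exponential weights (Cesa-Bianchi and Lugosi, 2006);
- calibration against a family of tests (Vovk, Takemura and Shafer, 2005; Hébert-Johnson et al., 2018);
- the martingale form of inverse weighting (Robins and Rotnitzky, 1992);
- the geometric series for an inverse probability (as in Neu and Bartók, 2013).

## 2. BOUNDS FOR THE SURVIVAL FUNCTION

### 2.1. Assumptions and Notation

Fix $\tau,L>0$ and $\alpha,q\in(0,1)$, with $q\ne1/2$. Write $\boldsymbol\tau=(\tau,\dots,\tau)$. Let $\mathcal P$ be the set of laws of independent vectors $T$ and $C$ such that

i. $P(C_k\ge\tau\mid C_1,\dots,C_{k-1})\ge q$ almost surely, for every $k$;

ii. $F(\boldsymbol\tau)\ge\alpha$;

iii. every $T_k$ has a density bounded by $L$ on $[0,\tau]$.

Condition i holds for independent censoring times with $P(C_k\ge\tau)\ge q$, and for every mixture of such laws. No regularity of the law of $C$ is required.

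Put $\theta=\min\{1,q/(1-q)\}$ and $\Lambda=\log(nd)$, with $n\ge3$. For $m\ge1$, define
$$\rho(m)=\rho_q(m)=\begin{cases}m^{-1/2},&q>1/2,\\ m^{-\theta/2}(1+\log m)^{-1/2},&q<1/2,\end{cases}$$
and let $\rho(m)=1$ for $m<1$. The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$, and the positive constants $b_0,b_1,\dots$, never depend on $n$, $d$ or the underlying law. Estimators may use $q,\alpha,L$ and $\tau$.

### 2.2. Upper and Lower Bounds

**Theorem 2.1** *For every $d$, there are estimators $\hat F$ and $\tilde F$ such that, uniformly over $\mathcal P$,*
$$\sup_{x\in[0,\tau]^d}E|\hat F(x)-F(x)|\lesssim\rho\Big(\frac n{\Lambda^6}\Big),\qquad E\sup_{x\in[0,\tau]^d}|\tilde F(x)-F(x)|\lesssim\rho\Big(\frac n{d\Lambda^6}\Big).$$

**Theorem 2.2** *If $d\ge\max(2,\log^2n)$, every estimator $\hat F$ satisfies*
$$\sup_{\mathcal P}E|\hat F(\boldsymbol\tau)-F(\boldsymbol\tau)|\gtrsim\rho(n),\qquad \sup_{\mathcal P}E\sup_{x\in[0,\tau]^d}|\hat F(x)-F(x)|\gtrsim\rho\Big(\frac nd\Big).$$

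**Remark 2.1** In the range of Theorem 2.2, and up to logarithms, $d\,\varepsilon^{-2/\theta}$ subjects are necessary and sufficient to estimate the whole function within $\varepsilon$. By comparison, about $q^{-d}$ subjects may be needed to obtain a single member of the risk set at $\boldsymbol\tau$.

## 3. BOUNDS FOR THE HAZARD FUNCTIONS

### 3.1. The Integrated Squared Error

Fix $r\ge1$, a set $I$ of size $r$, and a continuous nonzero weight function $w\ge0$ with compact support in $(0,\tau)^r$. For $s>0$, let $\mathcal P_s$ be the set of laws in $\mathcal P$ such that

iv. $T_I$ has a density bounded by $L$ on $[0,\tau]^r$;

v. for every $x_J\in[0,\tau]^{d-r}$, the function $\lambda_I(\cdot,x_J)$ on $[0,\tau]^r$ has Hölder norm of order $s$ at most $L$.

The Hölder norm includes the supremum norm. For a given $x_J$, put
$$ISE(\hat\lambda)=\int\{\hat\lambda(v)-\lambda_I(v,x_J)\}^2w(v)\,dv,\qquad h_s=\begin{cases}n^{-1/(2s+r)},&q>1/2,\\(n^\theta\log n)^{-1/(2s+\theta r)},&q<1/2.\end{cases}$$
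Note that $h_s^s\asymp\rho(nh_s^r)$.

**Theorem 3.1** *Fix $\bar s>0$ and $0<b<\theta r/(12\bar s+6\theta r)$. For every $s\in(0,\bar s]$, the following hold for all large $n$.*

*(a) If $d\le\exp(n^b)$, then for every $x_J\in[0,\tau]^{d-r}$ there is a kernel estimator $\hat\lambda$ with a data-driven bandwidth, not depending on $s$, such that*
$$\sup_{\mathcal P_s}E\,ISE(\hat\lambda)\lesssim h_s^{2s}.$$

*(b) If $d\ge r+\log^2n$ and $x_J=\boldsymbol\tau_J$, then every estimator satisfies*
$$\sup_{\mathcal P_s}E\,ISE(\hat\lambda)\gtrsim h_s^{2s}.$$

**Remark 3.1** Take $r=1$ and $s=2$. For $q>1/2$ we recover the familiar bandwidth $n^{-1/5}$ and error $n^{-4/5}$. For $q=1/3$ they become $n^{-1/9}$ and $n^{-4/9}$, up to logarithms.

### 3.2. The Curvature Term of the MISE

For a spherically symmetric kernel of order two, the asymptotic integrated squared bias is proportional to $h^4R$, where
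$$R=\int\{\nabla^2\lambda_I(v,x_J)\}^2w(v)\,dv$$
and $\nabla^2$ is the Laplacian in $v$. The usual asymptotic MISE bandwidth is proportional to $R^{-1/(4+r)}$. Plug-in selectors with relative error $n^{-1/2}$ estimate $R$ at that rate.

**Theorem 3.2** *Let $s>2$, $d\ge r+\log^2n$ and $x_J=\boldsymbol\tau_J$. There is $\varepsilon_0>0$ such that, for all large $n$, the class $\mathcal P_s$ contains two laws with $R\asymp1$ for which every estimator $\hat R$ satisfies*
$$\max P\big(|\hat R/R-1|>\varepsilon_0\,\rho(n)\big)\ge1/4,$$
*the maximum being over these two laws.*

For $q<1/2$, this bound exceeds $n^{-1/2}$ by a power of $n$, however large $s$ is.

## 4. SCOPE OF THE RESULTS

The class $\mathcal P$ grows when $q$ decreases. At $q=1/2$, the upper bounds therefore hold with every exponent $\theta<1$. We do not determine the exact rate there. The powers of $\Lambda$ in Theorem 2.1 have not been optimized.

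Some lower bound on $d$ is needed in Theorem 2.2, since $F(x)$ is estimable at rate $n^{-1/2}$ for fixed $d$. We do not describe the transition between bounded $d$ and $d\asymp\log^2n$.

Theorem 3.2 concerns the functional $R$, not the exact MISE minimizer of a particular estimator. It does not contradict the conjecture of Fermanian (2001), in which $d$ is fixed.

Finally, the weights constructed below solve finite linear programs of exponential size. Whether the same rates can be reached in polynomial time under condition i is left open.

## 5. PROOFS

We use at most five independent subsamples. Replacing $n$ by $\lfloor n/5\rfloor$ changes only the constants, so we suppose that each has size $n$.

### 5.1. Preliminary Lemmas

For a summable sequence $\Delta=(\Delta_N)_{N\ge0}$, write $\Delta^{(p)}_j=\sum_N\Delta_NP(\mathrm{Bin}(N,p)=j)$.

**Lemma 5.1** *For every $m\ge1$, there is a real function $\psi$ such that, for all integers $N,j\ge0$,*
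$$|E\psi(\mathrm{Bin}(N,q))-1\{N=0\}|\lesssim\rho(m),\qquad|\psi(j)|\lesssim\sqrt m\,\min\{\rho(m),e^{-b_0\sqrt j}\}.$$
*The constants are uniform for $q$ in compact subsets of $(0,1)\setminus\{1/2\}$.*

**Lemma 5.2** *Let $m\ge1$, let $d'\ge\max(1,\frac13\log^2m)$ be an integer, and let $d'p\sim\mathrm{Bin}(d',q)$. There are a probability $\pi$ on the nonnegative integers and a sequence $\Delta$ with $|\Delta_N|\le\pi_N$ and $\sum_N\Delta_N=0$, such that*
$$\Delta_0\asymp\rho(m),\qquad0\le\sum_N\Delta_Nz^N\le\Delta_0\quad(0\le z\le1),\qquad E\sum_j\frac{(\Delta_j^{(p)})^2}{\pi_j^{(p)}}\lesssim\frac1m.$$

**Lemma 5.3** *Let $\mathcal A$ be a nonempty compact convex subset of a Euclidean space, and $\mathcal M$ a set of laws for a variable $O$ with finitely many values. Let $U_\sigma(a,O)$, $\sigma\in\Sigma$, be finitely many functions, linear in $a\in\mathcal A$ and bounded by 1 in absolute value. Suppose that for every finite mixture $P$ of laws in $\mathcal M$, some $a\in\mathcal A$ satisfies $\max_\sigma|E_PU_\sigma(a,O)|\le\eta$.*

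*Then, given $u>0$ and $n$ observations from an unknown $P\in\mathcal M$, one can choose $\bar a\in\mathcal A$ such that, with probability at least $1-2e^{-u}$,*
$$\max_\sigma|E_PU_\sigma(\bar a,O)|\le\eta+4\sqrt{\frac{\log(2|\Sigma|)+u}n}.$$
*Here the expectation is over a new observation $O$.*

*Proof of Lemma 5.1* If $q>1/2$, take $\psi(j)=(1-1/q)^j$, which has no bias.

Let $q<1/2$, $a=1/\theta>1$ and $\beta=\frac\theta2\log m$. For complex $\xi$, put
$$z(\xi)=1-\frac2{\xi+1},\qquad\zeta(\xi)=1-\frac2{q(\xi+1)},\qquad k(\xi)=\frac{\xi(a-\xi)}{(a-1)(\xi-1)}\,e^{(\xi-1)^2+\beta(\xi-1)},$$
and define
$$\psi(j)=\frac1{2\pi}\int_{\mathbb R}\zeta(a+iy)^j\,k(a+iy)\,dy .$$
This is real by conjugate symmetry. Since $z=1-q+q\zeta$, we have $E\zeta^{\mathrm{Bin}(N,q)}=z^N$. In the strip $0\le\operatorname{Re}\xi\le a$, the only possible pole of $z^Nk$ is at $1$, with residue $1\{N=0\}$. Hence
$$E\psi(\mathrm{Bin}(N,q))-1\{N=0\}=\frac1{2\pi}\int_{\mathbb R}z(iy)^Nk(iy)\,dy .$$

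We have $\zeta(a+iy)=-e^{-2i\arctan(qy)}$ and $z(iy)=-e^{-2i\arctan y}$. The two integrals are thus $e^{\beta(a-1)}=m^{(1-\theta)/2}$ and $e^{-\beta}=m^{-\theta/2}$, respectively, times an integral of the form
$$\int A(y)e^{i\chi(y)}dy,\qquad\chi(y)=\beta y-2N\arctan(py),\qquad p\in\{q,1\},\ N\ge0. \tag{5.1}$$
The factor $\xi(a-\xi)$ gives $A(0)=0$, and $|A(y)|+|yA'(y)|\lesssim\min(|y|,|y|^{-2})$.

We show that (5.1) is $O((1+\beta)^{-1/2})$, uniformly in $N$. We may suppose $\beta\ge1$. Van der Corput's lemma (Stein, 1993, Chapter VIII) bounds the integral over an interval by a constant times $\Omega^{-1/l}(\sup|A|+\int|A'|)$ when $|\chi^{(l)}|\ge\Omega$ there, for $l=2$, or for $l=1$ if $\chi'$ is monotone.

If $Np\le\beta/4$, then $\chi'\ge\beta/2$ and $\chi'$ is monotone on each half-line, so (5.1) is $O(1/\beta)$. Otherwise $|\chi''(y)|\gtrsim\beta\min(|y|,|y|^{-3})$. The set $2^j\le|y|\le2^{j+1}$, $j\in\mathbb Z$, then contributes $O(\beta^{-1/2}2^{-|j|/2})$, and we sum over $j$. This proves the two bounds involving $\rho(m)$.

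For the last bound, move the line of integration defining $\psi$ to $\operatorname{Re}\xi=a+1$. There,
$$|\zeta|^2=1-\frac{4q}{(1+q)^2+q^2y^2},\qquad|k|\lesssim\sqrt m\,(1+|y|)e^{-y^2}.$$
The result follows from $j/(1+y^2)+(1+y^2)\ge2\sqrt j$. ∎

*Proof of Lemma 5.2* Put $\beta=\frac\theta2\log m$. If $q>1/2$ or $\beta<1$, take $\pi=(\frac12,\frac12)$ and $\Delta=(1,-1)/(2\sqrt m)$. By the Cauchy–Schwarz inequality, the last sum in the statement is at most its value $1/m$ at $p=1$.

Otherwise, let
$$f(z)=\sum_Nf_Nz^N=(1-z)^2\exp\Big(-\beta\,\frac{1+z}{1-z}\Big),\qquad a_p=\frac{1-p}p .$$
For $0<p\le1$, $|\zeta|<1$ and $z=1-p+p\zeta$, the real part of $(1+z)/(1-z)$ is at least $a_p$. So $f(1-p+p\zeta)$ is bounded by $4pe^{-\beta a_p}$, and its derivative in $\zeta$ by $6p\beta e^{-\beta a_p}$. Its Taylor coefficients are the $f_j^{(p)}$. With $\nu_j=\beta^{-1}(1+j^2/\beta^2)^{-1}$, Parseval's identity gives
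$$\sum_j(f_j^{(p)})^2/\nu_j\le52\,\beta p^2e^{-2\beta a_p}. \tag{5.2}$$
Since $\sum\nu_j\le3$, the case $p=1$ shows that $\sum|f_N|\le13\sqrt\beta$.

Take $\Delta_N=f_N/(26\sqrt\beta)$ and $\pi_N=|\Delta_N|+\nu_N/6$, and add the missing mass of $\pi$ at zero. On $[0,1]$, $f$ decreases from $e^{-\beta}$ to $0$. This gives all the assertions except the last.

The numbers $pP(\mathrm{Bin}(N,p)=j)$, $N\ge0$, form a probability distribution under which $N+1$ has mean $(j+1)/p$. At least half of its mass lies on $N\le2(j+1)/p$, where $\nu_N\ge p^2\nu_j/9$. Hence $\pi_j^{(p)}\gtrsim p\nu_j$. By (5.2), the sum to be bounded is $O(e^{-2\beta a_p})$, and it vanishes when $p=0$.

Convexity gives $a_p\ge a_q-(p-q)/q^2$. Since $e^{-2\beta a_q}=1/m$, Hoeffding's lemma bounds the expectation by a constant times
$$m^{-1}Ee^{2\beta(p-q)/q^2}\le m^{-1}e^{\beta^2/(2d'q^4)}\lesssim m^{-1}.\qquad∎$$

*Proof of Lemma 5.3* Add the functions $-U_\sigma$ to the family. Put $v=\log(2|\Sigma|)+u$ and $\gamma=\sqrt{v/n}$. We may suppose $\gamma\le1$.

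Let $\mu$ be a probability on the enlarged family. Apply the minimax theorem on the product of $\mathcal A$ and the closed convex hull of $\mathcal M$. It gives $a(\mu)\in\mathcal A$ such that
$$\sum_\sigma\mu_\sigma E_PU_\sigma(a(\mu),O)\le\eta\qquad\text{for all }P\in\mathcal M.$$
Before seeing $O_i$, choose $a_i=a(\mu^i)$, where $\mu^i_\sigma$ is proportional to $\exp\{\gamma\sum_{j<i}U_\sigma(a_j,O_j)\}$. Since $e^{\gamma U}\le1+\gamma U+\gamma^2$, induction gives
$$E\sum_\sigma\exp\Big\{\gamma\sum_{i\le n}U_\sigma(a_i,O_i)\Big\}\le2|\Sigma|\,e^{n\gamma\eta+n\gamma^2}.$$
By Markov's inequality, all the sums $\sum_iU_\sigma(a_i,O_i)$ are at most $n\eta+2\sqrt{nv}$, except with probability $e^{-u}$. By the Azuma–Hoeffding inequality, each $\sum_iE_PU_\sigma(a_i,O)$ exceeds the corresponding sum by at most $\sqrt{2nv}$, except with total probability $e^{-u}$. Take $\bar a=n^{-1}\sum_ia_i$. ∎

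### 5.2. Construction of the Weights

**Reduction to discrete time.** Cut $[0,\tau]$ into $\Gamma=(nd)^4$ equal cells, and take their length as the unit of time. Round each $T_k$ up and each $C_k$ down. The censored observation of the rounded pair, up to time $\Gamma$, can be read from $(X_k,\delta_k)$ unless $T_k$ and $C_k$ fall in the same cell. By iii, this happens somewhere in the sample with probability $O(n^{-3})$. Our final estimators are bounded, so we may argue as if the rounded observations were available.

Fix a horizon $x\in\{0,\dots,\Gamma\}^d$. Replace $C$ by $C\wedge x$, and replace $T_k$ by $\infty$ when $T_k>x_k$. The possible values $t$ and $c$ of these vectors satisfy $t_k\in\{1,\dots,x_k,\infty\}$ and $c_k\in\{0,\dots,x_k\}$. Put
$$A(t)=\{k:t_k<\infty\},\qquad o(t,c)=\big(t_k\wedge c_k,\ 1\{t_k\le c_k\}\big)_{k\le d}.$$
We observe $O=o(T,C)$.

Call a law of $C$ *$q$-admissible* if $P(C_k=x_k\mid C_1,\dots,C_{k-1})\ge q$ for all $k$. Such laws form a convex set, which contains the true law by i.

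A *weight* is a function $\varphi(O)$ that vanishes unless $\delta_k=1$ for all $k\in I$. The set $I$ may be empty in this subsection. The bias of a weight is
$$\operatorname{bias}(\varphi)=\max_t\big|E\varphi(o(t,C))-1\{A(t)=I\}\big|,$$
where $\varphi$ is held fixed in the expectation. Finally, put
$$m(u)=\frac n{\Lambda^2(\Lambda^4+u)}.$$

**Proposition 5.1** *Assume i and ii. Let $u\ge b_1\Lambda$, with $b_1$ large enough, and let $1\le m\le m(u)$. From three subsamples one can construct a weight $\varphi$ with $|\varphi|\lesssim\sqrt m\,\rho(m)$, such that $\operatorname{bias}(\varphi)\lesssim\rho(m)$ with probability at least $1-e^{-u/2}$.*

We first prove a version that uses rough prior information on $F$. Let $0=y_0,y_1,\dots,y_D=x$ be the path that raises the first coordinate to $x_1$ by unit steps, then the second to $x_2$, and so on. Thus $D\le d\Gamma$.

Given a positive function $\underline F$ and a number $\kappa\ge1$, let $F^*(y)$ be the point of $[\underline F(y),\kappa\underline F(y)]$ nearest to $F(y)$. Consider the condition
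$$\sum_{l=0}^{D-1}E\,|F-F^*|(C\wedge y_l)\le\frac1n. \tag{5.3}$$

**Lemma 5.4** *Let $\underline F$ and $\kappa$ be given. Let $0<q'\le q^\kappa$, $q'\neq1/2$, $u\ge1$ and $1\le m\le m(u)$. Write $\rho'=\rho_{q'}(m)$. From one subsample one can construct a weight $\varphi$ with $|\varphi|\lesssim\sqrt m\,\rho'$ such that, under i, ii and (5.3), $\operatorname{bias}(\varphi)\lesssim\rho'$ with probability at least $1-2e^{-u}$. The constants do not depend on $\underline F$ or $\kappa$, and are uniform for $q'$ in compact subsets of $(0,1)\setminus\{1/2\}$.*

*Proof of Lemma 5.4* Let $\psi$ be given by Lemma 5.1 for $q'$ and $m$. Let $B\asymp\sqrt m\,\rho'$ be a bound for $(q')^{-r}|\psi|$. With $b_2$ a large constant, put
$$j_0=\lceil b_2\Lambda\rceil,\qquad k_0=\lceil b_2\Lambda^2\rceil,\qquad\mathbb T=\{t:|A(t)|\le k_0\}.$$

*Step 1: actions and tests.* An action consists of a weight $\varphi$ and of functions $Q_l^t(c)$, for $t\in\mathbb T$ and $0\le l\le D$, with the following properties.

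- All these functions are bounded by $B$, and $\varphi=0$ when more than $qk_0/2$ failures are observed.
- $Q_l^t(c)$ depends only on $c\wedge y_l$, and $Q_D^t(c)=\varphi(o(t,c))$.
- The constant $Q_0^t$ satisfies $|Q_0^t-1\{A(t)=I\}|\le b_3\rho'$, where $b_3$ is fixed in Step 2.

The actions form a compact convex set $\mathcal A$.

Let $e(t,c)$ be the first $l$ at which the inequality $t>c\wedge y_l$ fails, with $e(t,c)=D$ if there is none. For $1\le l\le D$,
$$e(t,c)\ge l\iff t>c\wedge y_{l-1}. \tag{5.4}$$
If a failure is observed, $e(T,C)$ is the step at which the path first meets one. In all cases, both $e(T,C)$ and $C\wedge y_{e(T,C)}$ are functions of $O$.

For $\sigma=(t,t^1,\dots,t^j)\in\mathbb T^{j+1}$ with $0\le j<j_0$, define
$$U_\sigma=\sum_{l=1}^D1\Big\{\max_{1\le i\le j}e(t^i,C)<l\le e(T,C)\Big\}\,(Q_l^t-Q_{l-1}^t)(C),$$
an empty maximum being zero. By (5.4), $U_\sigma$ is a function of $O$. It is linear in the action. The sum telescopes, so $|U_\sigma|\le2B$. Since $|\mathbb T|\le(D+1)^{k_0}$, the logarithm of the number of tests is $O(\Lambda^4)$. The independence of $T$ and $C$ gives
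$$EU_\sigma=E\sum_{l=1}^DF(C\wedge y_{l-1})\,1\Big\{\max_ie(t^i,C)<l\Big\}\,(Q_l^t-Q_{l-1}^t)(C). \tag{5.5}$$

*Step 2: an action for every mixture.* Let $\mathcal M$ consist of the laws of $O$ generated by a survival function and a $q$-admissible censoring law that together satisfy (5.3). Consider a finite mixture of such laws, with proportions $p_\nu$, survival functions $F_\nu$ and censoring laws $G_\nu$. The law $\bar G=\sum p_\nu G_\nu$ is $q$-admissible.

Define a new censoring law $\tilde G$ by its transitions along the path. For $z'\wedge y_{l-1}=z$, set
$$\tilde G(C\wedge y_l=z'\mid C\wedge y_{l-1}=z)=\frac{\sum_\nu p_\nu F_\nu^*(z)\,G_\nu(C\wedge y_l=z')}{\sum_\nu p_\nu F_\nu^*(z)\,G_\nu(C\wedge y_{l-1}=z)}. \tag{5.6}$$
On histories that are null under $\bar G$, choose the transition arbitrarily. These histories are also null under $\tilde G$.

A nontrivial step has two outcomes: follow-up of the current coordinate stops or continues. The numbers $F_\nu^*(z)$ are within a factor $\kappa$ of one another. So if the odds of stopping are $\omega$ under $\bar G$, they are at most $\kappa\omega$ under $\tilde G$. The probability of continuing is then at least
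$$(1+\kappa\omega)^{-1}\ge(1+\omega)^{-\kappa}.$$
Multiplying over the steps of one coordinate shows that $\tilde G$ is $q^\kappa$-admissible, and hence $q'$-admissible.

Let $C\sim\tilde G$. Form a random set $S$ by keeping each $k$ such that $C_k=x_k$ with probability
$$q'/\tilde G(C_k=x_k\mid C_1,\dots,C_{k-1}),$$
using independent randomizations. The events $\{k\in S\}$ are then independent, each with probability $q'$. For fixed $t$, put
$$Y=(q')^{-r}\,1\{I\subset S\cap A(t)\}\ \psi\big(|(S\cap A(t))\setminus I|\big).$$

The set $S\cap A(t)$ consists of the observed failures that lie in $S$. Conditioning on $o(t,C)$ amounts to imposing $C_k=X_k$ when $\delta_k=0$, and $C_k\ge X_k$ when $\delta_k=1$. Therefore $E_{\tilde G}[Y\mid o(t,C)]$ is a function of the observation that does not otherwise depend on $t$. Let $\varphi$ be this function, set to zero when the conditioning event is null or when more than $qk_0/2$ failures are observed.

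If $|A(t)|\le qk_0/2$, the truncation has no effect, and Lemma 5.1 gives
$$|E_{\tilde G}\,\varphi(o(t,C))-1\{A(t)=I\}|\le b_3\rho'. \tag{5.7}$$
If $|A(t)|>qk_0/2$, then $A(t)\ne I$. The tail bound on $\psi$ and a binomial tail bound give $E|Y|\lesssim\sqrt m\,e^{-b_4\sqrt{k_0}}\lesssim\rho'$, for $b_2$ large. Thus (5.7) holds for every $t$, with a suitable $b_3$.

Define $Q_l^t$ by backward recursion from $Q_D^t(c)=\varphi(o(t,c))$, using the transitions (5.6). By (5.7), this is an action.

Now average (5.5) over the mixture. If each $F_\nu$ is replaced by $F_\nu^*$, every term vanishes by (5.6), because the indicator depends only on $C\wedge y_{l-1}$. By (5.3), this replacement changes the total by at most $2B/n$. Hence $|EU_\sigma|\le2B/n$ under the mixture, for all $\sigma$.

*Step 3: from the tests to the bias.* Apply Lemma 5.3 to the functions $U_\sigma/(2B)$. With probability at least $1-2e^{-u}$, it returns an action such that, under the true law,
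$$|EU_\sigma|\lesssim B\sqrt{(\Lambda^4+u)/n}\lesssim\rho'/\Lambda\qquad\text{for all }\sigma. \tag{5.8}$$

This bound extends to arbitrary $t^1,\dots,t^j$. To see this, keep only the first $k_0$ finite coordinates of $t^i$ and replace the others by $\infty$. The value $e(t^i,C)$ changes only if $C_k<x_k$ for all these $k_0$ coordinates. Thus $EU_\sigma$ changes by at most $4Bj_0(1-q)^{k_0}\lesssim\rho'/\Lambda$.

We may therefore average (5.5) over independent $t^1,\dots,t^j$ distributed as $T$. Write $F_l=F(C\wedge y_l)$. By (5.4), the indicator becomes $(1-F_{l-1})^j$. Summing over $j<j_0$, we obtain
$$\Big|E\sum_{l=1}^D\big\{1-(1-F_{l-1})^{j_0}\big\}(Q_l^t-Q_{l-1}^t)(C)\Big|\lesssim\rho'.$$
By ii, dropping the term $(1-F_{l-1})^{j_0}$ costs at most $2BD(1-\alpha)^{j_0}\lesssim\rho'$. What remains is $E\varphi(o(t,C))-Q_0^t$. This proves the bias bound for $t\in\mathbb T$.

If $t\notin\mathbb T$, admissibility shows that the number of observed failures stochastically dominates $\mathrm{Bin}(k_0,q)$. Hence $E|\varphi(o(t,C))|\le Be^{-qk_0/8}\lesssim\rho'$, while $A(t)\ne I$. ∎

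*Proof of Proposition 5.1* If $m(u)$ is below a fixed constant, take $\varphi=0$. Otherwise we apply Lemma 5.4 twice.

First take $I=\emptyset$, $\underline F\equiv\alpha$, $\kappa=1/\alpha$, $q'=q_0=\min(q^{1/\alpha},1/3)$, and $m(u)$ in place of $m$. Then $F^*=F$, so (5.3) holds. Do this with every grid point $y$ as horizon, and let $\hat F_0(y)$ be the average of the resulting weight over the second subsample, clipped to $[\alpha,1]$. By Hoeffding's inequality, for each $y$,
$$P\big(|\hat F_0(y)-F(y)|>\varepsilon_1\big)\le4e^{-u},\qquad\text{where }\varepsilon_1=b_5\,\rho_{q_0}(m(u)).$$
We may suppose that $\varepsilon_1$ is smaller than any given constant, and in particular that $\varepsilon_1\le\alpha/2$.

Now return to the given $I$, $x$ and $m$. Take
$$\underline F=\hat F_0-\varepsilon_1,\qquad\kappa=1+4\varepsilon_1/\alpha,\qquad q'=q^\kappa.$$
We have $F^*(y)=F(y)$ whenever $|\hat F_0(y)-F(y)|\le\varepsilon_1$. By Fubini's theorem, the left side of (5.3) has mean at most $4De^{-u}$. So (5.3) fails with probability at most $4nDe^{-u}$.

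Apply Lemma 5.4 to the third subsample. We have $q-q'\lesssim\varepsilon_1$, so $q'$ lies on the same side of $1/2$ as $q$ and stays away from $1/2$. Since $\varepsilon_1\log m(u)\lesssim1$, it follows that $\rho_{q'}(m)\lesssim\rho_q(m)$. The total probability of failure is at most $(4nD+2)e^{-u}\le e^{-u/2}$. ∎

### 5.3. Proofs of the Main Theorems: The Upper Bounds

*Proof of Theorem 2.1* If $m(u)<1$ for the value of $u$ chosen below, the corresponding bound is trivial. Otherwise, for each grid point $x$, apply Proposition 5.1 with $I=\emptyset$ and $m=m(u)$. Average the weight over the fourth subsample and clip the result to $[\alpha,1]$.

The mean of the weight differs from $F(x)$ by at most its bias. By Hoeffding's inequality, the error is therefore $O(\rho(m(u)))$, except with probability $3e^{-u/2}$. Off the grid, use the grid point just below. By iii, this adds at most $dL\tau/\Gamma$.

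For $\hat F$, take $u$ equal to a large multiple of $\Lambda$. For $\tilde F$, take $u$ equal to a large multiple of $d\Lambda$ and use a union bound over the $(\Gamma+1)^d$ grid points. ∎

*Proof of Theorem 3.1(a)* We return to the original unit of time. Write $\lambda=\lambda_I(\cdot,x_J)$, and let $\|\cdot\|$ be the norm of $L^2(w)$. Let $K$ be a bounded, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\lfloor\bar s\rfloor$. Put $K_h=h^{-r}K(\cdot/h)$, so that $\|K_h*\lambda-\lambda\|\lesssim h^s$ for small $h$.

Let $\mathcal H$ be the set of powers of 2 in $[n^{-1/r},h_{\bar s}]$, and let $u$ be a large multiple of $\Lambda$. The restriction on $b$ ensures that $nh^r\le m(u)$ for all $h\in\mathcal H$ when $n$ is large.

Let $\varphi_h$ be the weight of Proposition 5.1 for $m=nh^r$. Its horizon is $\tau$ on $I$, and the grid point just below $x_J$ on $J$. With $\hat F$ as above, define on the fifth subsample
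$$\hat\lambda_h(v)=\frac1n\sum_{i=1}^nK_h(v-X_{iI})\,\frac{\varphi_h(O_i)}{\hat F(X_{iI},x_J)}.$$
In every nonzero term, $X_{iI}=T_{iI}\in[0,\tau]^r$.

Use a union bound over $\mathcal H$ and over $(\Gamma+1)^r$ grid points. Except with probability $O(n^{-2})$, we have $\operatorname{bias}(\varphi_h)\lesssim\rho(nh^r)$ for all $h\in\mathcal H$, and
$$\sup_v|\hat F(v,x_J)-F(v,x_J)|\lesssim\rho(m(u)).$$
Condition on the first four subsamples and suppose that these bounds hold. Take the expectation first over $C$ and then over $T$. By ii–v, on the support of $w$,
$$E\hat\lambda_h(v)=\int K_h(v-z)\,\lambda(z)\,\frac{F(z,x_J)}{\hat F(z,x_J)}\,dz+O(\rho(nh^r))=K_h*\lambda(v)+O(\rho(nh^r)).$$
The rounding of $x_J$ contributes only $O(h^{-r}d/\Gamma)$ here.

Put $B_h=\sqrt{nh^r}\,\rho(nh^r)$. Each summand of $\hat\lambda_h$ has norm $O(B_hh^{-r/2})$, so that
$$E\|\hat\lambda_h-E\hat\lambda_h\|\lesssim\rho(nh^r).$$
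By iv and Young's inequality, the scalar product of a summand with any unit vector of $L^2(w)$ has variance $O(B_h^2)$. Talagrand's inequality (Bousquet, 2002) then gives, except with probability $n^{-3}$,
$$\|\hat\lambda_h-E\hat\lambda_h\|\lesssim\rho(nh^r)+B_h\sqrt{\frac{\log n}n}+B_hh^{-r/2}\,\frac{\log n}n\lesssim\rho(nh^r).$$
Consequently, for a constant $b_6$ not depending on $s$, we have with probability $1-O(n^{-2})$
$$\|\hat\lambda_h-K_h*\lambda\|\le b_6\,\rho(nh^r)\qquad\text{for all }h\in\mathcal H. \tag{5.9}$$

We select the bandwidth by the method of Lepski (1991). Let $\hat h$ be the largest $h\in\mathcal H$ such that
$$\|\hat\lambda_h-\hat\lambda_{h'}\|\le4b_6\,\rho(nh'^r)\qquad\text{for all }h'\in\mathcal H\text{ with }h'<h.$$
Choose $h_*\in\mathcal H$ with $h_*\asymp h_s$, small enough that $\|K_h*\lambda-\lambda\|\le b_6\rho(nh^r)$ for all $h\le h_*$. Under (5.9) we have $\hat h\ge h_*$, and therefore
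$$\|\hat\lambda_{\hat h}-\lambda\|\le6b_6\,\rho(nh_*^r)\lesssim h_s^s.$$
Let $\hat\lambda$ be $\hat\lambda_{\hat h}$ clipped to $[0,L]$. The exceptional events contribute $O(n^{-2})$ to its risk. ∎

### 5.4. Proofs of the Main Theorems: The Lower Bounds

Throughout, the $C_k$ are independent, equal to $\tau$ with probability $q$ and to $\tau/2$ otherwise. They are revealed to the statistician. Let $V_1,\dots,V_d$ be independent and uniform on $(\tau/2,\tau)$.

**A block of coordinates.** Given a block of $d'$ coordinates and a random integer $N$, throw $N$ balls independently and uniformly on the block. Put $T_k=V_k$ if coordinate $k$ receives a ball, and $T_k=V_k+\tau$ otherwise. The block has no failure before $\tau$ exactly when $N=0$.

Let $p$ be the proportion of the block on which $C_k=\tau$, and let $M$ be the number of balls that fall there. Given $C$ and $N$, we have $M\sim\mathrm{Bin}(N,p)$. Given $C$ and $M$, the law of the observations on the block does not depend on $N$. To bound Hellinger distances, we may thus replace these observations by $(C,M)$. We then apply Lemma 5.2 and the inequality
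$$\int\big(\sqrt{f+g}-\sqrt{f-g}\big)^2\le2\int g^2/f,\qquad|g|\le f. \tag{5.10}$$

We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12). Consider laws indexed by $\omega\in\{-1,1\}^k$. Suppose that changing one sign moves the law of one observation by at most $1/(4n)$ in squared Hellinger distance. Then every estimator of $\omega$ makes at least $k/4$ errors on average, for some $\omega$.

Below, $\gamma$ is a small constant, and $\varepsilon$ is a small constant chosen after $\gamma$.

*Proof of Theorem 2.2* For the first bound, use all coordinates as one block and apply Lemma 5.2 with $m=n$. Let $N=0$ with probability $1-\gamma$. Otherwise draw $N$ from $\pi\pm\varepsilon\Delta$. Both laws belong to $\mathcal P$. Their squared Hellinger distance is $O(\varepsilon^2/n)$, and their values of $F(\boldsymbol\tau)$ differ by $2\gamma\varepsilon\Delta_0\asymp\rho(n)$.

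For the second bound, take a block of $\lfloor d/2\rfloor$ coordinates and call the other $k=\lceil d/2\rceil$ coordinates labels. Apply Lemma 5.2 with $m=\max(1,n/d)$. With probability $1-\gamma$, nothing fails before $\tau$. Otherwise, choose a label $j$ uniformly, put $T_j=V_j$, and draw $N$ from $\pi+\varepsilon\omega_j\Delta$. Every label $i$ that is not chosen has $T_i=V_i+\tau$.

These laws belong to $\mathcal P$. Even if the chosen label is revealed, changing one sign gives a squared Hellinger distance $O(\varepsilon^2/(km))=O(\varepsilon^2/n)$.

For a set $W$ of labels, let $x^W$ equal $0$ on $W$ and $\tau$ elsewhere. Then
$$F_\omega(x^W)=1-\gamma+\frac\gamma k\sum_{j\in W}(\pi_0+\varepsilon\omega_j\Delta_0).$$
Hence $\sup_x|F_\omega-F_{\omega'}|$ is at least $\gamma\varepsilon\Delta_0/k$ times the number of signs on which $\omega$ and $\omega'$ differ. Apply Assouad's lemma to the $\omega$ for which $F_\omega$ is nearest to $\hat F$. This gives a risk of order at least $\Delta_0\asymp\rho(n/d)$. ∎

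*Proof of Theorem 3.1(b)* Put $h=h_s$. Apply Lemma 5.2 with $m=nh^r$ and the block $J$, so that $\Delta_0\asymp h^s$. Let $\pi^\gamma_N=(1-\gamma)1\{N=0\}+\gamma\pi_N$, and let
$$f_0(v)=\gamma^r\exp\{-\gamma(v_1+\dots+v_r)\},\qquad v\in(0,\infty)^r.$$

Choose $k\asymp h^{-r}$ disjoint cubes of side $h$ in a region where $w$ is bounded away from zero. On cube $j$, let $g_j$ be a product of $r$ translated and rescaled copies of one fixed, nonzero, smooth, odd function with compact support. Its height does not depend on $h$. The function $\bar g_j(v)=\int_{z>v}g_j(z)\,dz$ is supported by the same cube, and it is $O(h^r)$. Put $g_\omega=\sum\omega_jg_j$ and $\bar g_\omega=\sum\omega_j\bar g_j$.

Give $(T_I,N)$ the joint density
$$f_0(v)\,\pi_N^\gamma+\varepsilon g_\omega(v)\,\Delta_N, \tag{5.11}$$
and generate $T_J$ from $N$ as above. For small $\varepsilon$, (5.11) is nonnegative, with marginals $f_0$ and $\pi^\gamma$. Conditions i–iv hold when $\gamma$ is small.

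We now check v. For any $x_J$, we have $P(T_J>x_J\mid N)=E[Z^N\mid N]$, where $Z\in[0,1]$ is the proportion of coordinates $i\in J$ with $V_i>x_i$. Consequently
$$\lambda_I(\cdot,x_J)=\frac{f_0+tg_\omega}{\gamma^{-r}f_0+t\bar g_\omega}=\gamma^r+t\,\frac{g_\omega-\gamma^r\bar g_\omega}{\gamma^{-r}f_0+t\bar g_\omega},\qquad t=\varepsilon\,\frac{E\sum_N\Delta_NZ^N}{E\sum_N\pi^\gamma_NZ^N}. \tag{5.12}$$
By Lemma 5.2, $0\le t\lesssim\varepsilon h^s$ for every $x_J$. The derivatives of order $l\le\lceil s\rceil$ of $\lambda_I-\gamma^r$ are thus $O(\varepsilon h^{s-l})$. Its Hölder norm is $O(\varepsilon)$, and v follows.

At $x_J=\boldsymbol\tau_J$ we have $Z=0$ and $t=\varepsilon\Delta_0/\pi_0^\gamma\asymp\varepsilon h^s$. On cube $j$, the hazard depends only on $\omega_j$. Its two possible values there are at squared $L^2(w)$ distance of order $\varepsilon^2h^{2s+r}$.

Reveal $T_I$. By (5.10) and Lemma 5.2, changing one sign gives a squared Hellinger distance $O(\varepsilon^2h^r/m)=O(\varepsilon^2/n)$. Assouad's lemma yields a risk of order at least $kh^{2s+r}\asymp h_s^{2s}$. ∎

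*Proof of Theorem 3.2* Use the preceding construction with $m=n$ and a single small cube of fixed size, carrying the function $g$. Replace (5.11) by
$$\{f_0(v)+t_0g(v)\}\,\pi_N^\gamma\pm\varepsilon g(v)\,\Delta_N,$$
where $t_0>0$ is small and fixed, and $\varepsilon$ is small compared with $t_0$. As before, both laws belong to $\mathcal P_s$, and their squared Hellinger distance is $O(\varepsilon^2/n)$.

At $x_J=\boldsymbol\tau_J$, the two hazards have the form (5.12), with $t=t_0\pm\varepsilon\Delta_0/\pi_0^\gamma$. As a function of $t$, the functional $R$ is smooth, and
$$R(t)=R_1t^2+O(t^3),\qquad R_1=\gamma^{2r}\int\Big\{\nabla^2\,\frac{g-\gamma^r\bar g}{f_0}\Big\}^2w.$$
A nonzero smooth function with compact support is not harmonic, so $R_1>0$. Hence $R(t_0)>0$ and $R'(t_0)>0$ for small $t_0$.

The two values of $R$ are therefore of order one, and their relative difference is of order $\Delta_0\asymp\rho(n)$. For small $\varepsilon_0$, an estimate with relative error at most $\varepsilon_0\rho(n)$ identifies the sign. Assouad's lemma with $k=1$ completes the proof. ∎
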